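# Minimax Estimation of Canonical Correlations for Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The canonical correlations of two second-order processes are limits of the canonical correlations of their values on nested grids. We determine how well they can be estimated from $n$ independent pairs of paths. Suppose that the processes have mean zero, that their linear functionals have kurtosis at most $\kappa$, and that the canonical correlation of interest is isolated. Suppose also that restriction to $m$ grid points lowers it, and those preceding it, by at most $b(m)$, where $b$ decreases to zero and is regularly varying. The covariance matrices on the grids need only be nonsingular. The minimax mean absolute error is then of order $b(n)+n^{-1/2}$. When $\sqrt n\,b(n)\to\infty$, it is asymptotic to $\frac12 b(3n/\kappa)$. When $\sqrt n\,b(n)\to0$, there is an estimator with the same normal limit as the sample correlation of the unknown canonical variables. We also show how the risk changes when the covariance kernels are known up to constant factors, and when isolation is not assumed.

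MSC: primary 62H20; secondary 62C20, 62M99

Keywords: Functional data; Kurtosis; Minimax risk; Reproducing kernel Hilbert space; $U$-statistic

## 1. Introduction

Hotelling's [10] canonical correlations measure the linear dependence between two random vectors. Eubank and Hsing [8] extended them to second-order processes $X$ and $Y$, as the singular values $\rho_1\ge\rho_2\ge\cdots$ of an operator $T$ between two reproducing kernel Hilbert spaces. For Hilbert–Schmidt $T$ they showed that $\rho_k$ is the limit of the canonical correlations $\rho_{km}$ on grids of $m$ points. They deduced that $\rho_k$ can be estimated consistently if $m$ grows slowly enough with the sample size $n$. They left open how $m$ should grow, and expected that it would have to be much smaller than $n$.

We find the best attainable accuracy and the grid size that it requires. Suppose that linear functionals of each process have kurtosis at most $\kappa$ and that $\rho_k$ is isolated. Suppose also that $\rho_j-\rho_{jm}\le b(m)$ for $j\le k$, where $b$ is regularly varying. If $\sqrt n\,b(n)\to\infty$, we prove that

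$$\inf_{\hat\rho}\ \sup\ \mathbb E|\hat\rho-\rho_k|\ \sim\ \tfrac12\,b(3n/\kappa). \tag{1}$$

Here the supremum is over all such processes, and $\hat\rho$ may use all of the infinitely many grid values. If instead $b(n)=O(n^{-1/2})$, the risk is of order $n^{-1/2}$.

Formula (1) says that $n$ curves resolve $3n/\kappa$ grid points. For Gaussian processes this is $n$ points, although the leading sample canonical correlation is identically one as soon as $m>n/2$.

Earlier theory for functional canonical correlation has mostly concerned regularized quantities or weight functions. Leurgans, Moyeed and Silverman [13] proved consistency of a smoothed method. Cupidon, Gilliam, Eubank and Ruymgaart [6] obtained normal limits with the regularization held fixed, so their target is not $\rho_k$. Zhou and Chen [19] gave optimal rates for weight functions. Bao, Hu, Pan and Zhou [2] and Bykhovskaya and Gorin [4] analyzed sample canonical correlations with dimensions proportional to $n$, under Gaussian or related structural assumptions. The general debiasing theory of Chang and Kuchibhotla [5] needs only four moments, but requires $m\log^2n=o(n)$. In (1), a logarithmic loss in $m$ would change the rate, and a constant loss would change the constant.

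Several of our tools come from earlier work. Estimating a matrix inverse by $U$-statistics goes back to the higher order influence functions of Robins, Li, Tchetgen Tchetgen and van der Vaart [16]. Kong and Valiant [12] combined such statistics with polynomial approximation to estimate explained variance. Verzelen and Gassiat [17] showed that an unknown covariance makes that problem harder. To these ideas we add a variance bound with no logarithmic loss under four moments, and a correction that carries an estimate from a coarse grid to a grid of nearly $3n/\kappa$ points.

Section 2 describes the model, Section 3 states the results, and Section 4 gives examples. The estimators are constructed in Section 5. Proofs are in the Appendix.

## 2. Canonical correlations on nested grids

Let $X$ and $Y$ be real, zero-mean, second-order processes spanning Hilbert spaces $L^2_X$ and $L^2_Y$. Fix points $s_1,s_2,\dots$ and $t_1,t_2,\dots$ such that the $X(s_i)$ span $L^2_X$ and the $Y(t_i)$ span $L^2_Y$. The data are $n$ independent copies of the whole sequence $\{X(s_i),Y(t_i)\}_{i\ge1}$. For continuous paths and dense grids, this amounts to observing the complete paths.

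Put $X(m)=(X(s_1),\dots,X(s_m))'$, define $Y(m)$ likewise, and let $Z=(X(m)',Y(m)')'$. We assume throughout that the covariance matrices $K_X(m)$ and $K_Y(m)$ are nonsingular. Set

$$A=\begin{pmatrix}0&K_{XY}(m)\\K_{XY}(m)'&0\end{pmatrix},\qquad B=\begin{pmatrix}K_X(m)&0\\0&K_Y(m)\end{pmatrix}.$$

The eigenvalues of $Aw=\lambda Bw$ are $\pm\rho_{jm}$, $j\le m$, and we put $\rho_{jm}=0$ for $j>m$. By interlacing, $\rho_{jm}$ increases with $m$ to a limit $\rho_j$. When $T$ is compact these limits are its singular values, but we do not need compactness.

Fix $k\ge1$, $\kappa\ge3$ and $0<\gamma\le1/4$. Let $b$ be a positive nonincreasing function that tends to zero and is regularly varying with index $-\beta\le0$; that is, $b(tx)/b(x)\to t^{-\beta}$ as $x\to\infty$ for each $t>0$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

**(C1)** $\mathbb E\xi^4\le\kappa(\mathbb E\xi^2)^2$ for every $\xi\in L^2_X\cup L^2_Y$.

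**(C2)** $\rho_k-\rho_{k+1}\ge\gamma$ and, if $k>1$, $\rho_{k-1}-\rho_k\ge\gamma$.

**(C3)** $\rho_j-\rho_{jm}\le b(m)$ whenever $j\le k\le m$.

Gaussian processes satisfy (C1) with $\kappa=3$. By (7) below, no smaller value is possible in infinite dimensions.

If $m\ge k$ and $b(m)\le\gamma/2$, then (C2) and (C3) show that $\rho_{km}$ is a simple eigenvalue at distance at least $\gamma/2$ from all the others. Let $\xi_m,\zeta_m$ be the corresponding canonical variables, with unit variances, and put

$$\psi_m=\xi_m\zeta_m-\tfrac12\rho_{km}(\xi_m^2+\zeta_m^2).$$

Define $\psi$ in the same way from the $k$th canonical variables of the processes.

## 3. The minimax risk

### 3.1. The main result

Write $\mathcal R_n=\inf_{\hat\rho}\sup_{\mathcal P}\mathbb E|\hat\rho-\rho_k|$.

**Theorem 1.** *In the setting of Section 2, $\mathcal R_n\asymp b(n)+n^{-1/2}$. If $\sqrt n\,b(n)\to\infty$, then*

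$$\mathcal R_n=\{\tfrac12+o(1)\}\,b(3n/\kappa).$$

*For $\kappa=3$, both statements also hold for the Gaussian members of $\mathcal P$.*

For $b(m)=b_0m^{-\beta}$ with $0<\beta<1/2$, the risk is therefore asymptotic to $\frac12b_0\{\kappa/(3n)\}^{\beta}$. For $\beta\ge1/2$ we determine its order, $n^{-1/2}$, but not its constant.

### 3.2. Upper and lower bounds

Theorem 1 follows from three bounds. The first concerns grids of size up to a small multiple of $n$.

**Theorem 2.** *There are $c,C>0$, depending only on $k,\kappa,\gamma$, such that for large $n$ and $\sqrt n\le m\le cn$ the estimator $\hat\rho_m$ of Section 5 satisfies*

$$\sup_{\mathcal P}\ \mathbb E\Big|\hat\rho_m-\rho_{km}-\frac1n\sum_{i=1}^n\psi_{m,i}\Big|\le C\,\frac{\sqrt m}{n}, \tag{2}$$

*where $\psi_{m,i}$ is the value of $\psi_m$ in the $i$th observation. If $\sqrt n\,b(n)\to0$, there is a sequence $m_n=o(n)$ such that, for every law in $\mathcal P$,*

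$$\sqrt n(\hat\rho_{m_n}-\rho_k)\xrightarrow{d}N(0,\mathbb E\psi^2).$$

This is the limit that the sample correlation of the canonical variables would have if those variables were known. In the Gaussian case $\mathbb E\psi^2=(1-\rho_k^2)^2$.

The second bound moves up to the critical grid size.

**Theorem 3.** *Let $0<\varepsilon<1$ and $m=\lfloor(1-\varepsilon)3n/\kappa\rfloor$. There is $c>0$ with the following property. For every $\eta>0$ there are a constant $C_\eta$ and an estimator $\tilde\rho_m$, constructed without knowledge of $b$, such that for large $n$*

$$\sup_{\mathcal P}\mathbb E|\tilde\rho_m-\rho_{km}|\le\eta\,b(\lfloor cn\rfloor)+C_\eta n^{-1/2}.$$

The third shows that no method can go further. Let $\mathcal P_0\subset\mathcal P$ consist of the laws for which (C3) holds with zero in place of $b$.

**Theorem 4.** *For every $n$, every $m\ge k$ with $b(m)\le1/10$, and every estimator $\hat\rho$,*

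$$\sup_{\mathcal P_0}\mathbb E|\hat\rho-\rho_k|+\sup_{\mathcal P}\mathbb E|\hat\rho-\rho_k|\ \ge\ b(m)\,\mathbb P\{\mathrm{Bin}(n,3/\kappa)\le m\}.$$

The constant $1/2$ in Theorem 1 is approached by $\tilde\rho_m+b(m)/2$. Omitting the shift removes all dependence on $b$ and doubles the risk bound. By Theorem 4, this doubling is unavoidable for any estimator whose risk on $\mathcal P_0$ is $o(b(n))$.

### 3.3. The role of the assumptions

The class $\mathcal P$ allows arbitrarily ill-conditioned covariances. The next result shows that the exponent in Theorem 1 is not caused by this freedom. Let $K_X^\circ,K_Y^\circ$ be known kernels with nonsingular grid matrices, and let $D>1$. Let $\mathcal R_n^\circ$ be the minimax risk over the members of $\mathcal P$ that satisfy

$$K_X^\circ(m)\le K_X(m)\le DK_X^\circ(m),\qquad K_Y^\circ(m)\le K_Y(m)\le DK_Y^\circ(m),\qquad m\ge1. \tag{3}$$

**Theorem 5.** *If $\kappa>3$ and $0<\beta<1/2$, there are $c,C>0$ such that, for large $n$,*

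$$b(n)\,e^{-C\sqrt{\log n}}\le\mathcal R_n^\circ\le b(n)\,e^{-c\sqrt{\log n}}.$$

Thus, even for $D$ close to one, the risk is $n^{-\beta+o(1)}$. This is polynomially worse than the classical rate $n^{-2\beta/(1+2\beta)}$ for a quadratic functional with the same truncation bias.

Isolation, on the other hand, does affect the exponent.

**Theorem 6.** *Let $b(m)=b_0m^{-\beta}$ with $\beta>0$. If (C2) is dropped from the definition of $\mathcal P$, the minimax risk is of order $n^{-\beta/(2\beta+1)}$.*

The lower bound here is a standard spike detection argument at $\rho_k=0$. It is consistent with the simulations in [8], where a null canonical correlation was estimated much less accurately than an isolated positive one.

## 4. Examples

### 4.1. Functional data analysis

Let $k=1$, and let $f,g$ be the first singular functions of $T$. Let $e_m$ be the sum of their squared distances, in the reproducing kernel norms, from the spans of $K_X(\cdot,s_i)$ and $K_Y(\cdot,t_i)$, $i\le m$. A unit vector at angle $\theta$ from $(f,g)/\sqrt2$ has Rayleigh quotient between $\rho_1-2\sin^2\theta$ and $\rho_1-\gamma\sin^2\theta$. Hence

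$$\tfrac12\gamma e_m\le\rho_1-\rho_{1m}\le e_m,$$

and (C3) is a condition on the error of kernel interpolation.

Suppose that both kernels are $\min(s,t)$ on $[0,1]$ and that the grid points are $1,\frac12,\frac14,\frac34,\dots$. Then $e_m$ is the squared $L^2$ error in approximating the derivatives of $f$ and $g$ by step functions. If these derivatives are Hölder continuous of order $\alpha\le1$, we may take $b(m)=b_0m^{-2\alpha}$. Under (C1) and (C2), Theorem 2 gives a root-$n$ normal limit for every $\alpha>1/4$. By comparison, square-integrable weight functions, as in He, Müller and Wang [9], exist only if $f$ and $g$ have square-integrable second derivatives.

### 4.2. Signal plus noise

Suppose that independent $N(0,\sigma^2)$ errors are added to all readings. Condition (C1) is preserved. If the processes are mean-square continuous on $[0,1]$ and the grids are dense, local averages of the readings converge in mean square to the signals. Each observed space is then the orthogonal sum of a signal space and a noise space, so the nonzero $\rho_j$ are unchanged. Theorems 2 and 3 apply, with $b$ bounding the discretization error of the noisy readings.

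### 4.3. Smooth paths

Smoothness of the paths does not improve the lower bound. Let $X_1,X_2,\dots$ be one of the sequences in the proof of Theorem 4, and let the $s_i\in[0,1]$ be distinct. The process

$$X(s)=\sum_{j\ge1}\frac{X_j}{j!}\prod_{i<j}(s-s_i)$$

has analytic paths, and its first $m$ grid values are an invertible linear function of $X_1,\dots,X_m$. The same construction applies to $Y$. Theorem 1 therefore also holds for processes with analytic paths.

## 5. Algorithm

For an observation $Z_i$, let $A_i$ and $B_i$ be the off-diagonal and diagonal block parts of $Z_iZ_i'$. Where a step calls for a matrix satisfying given inequalities, take the first one in a fixed countable dense set. If a step cannot be carried out, the estimate is zero. Estimates of correlations are truncated to $[-2,2]$. In steps (a)–(d), $n$ is the size of the subsample used in that step. The constants $C_0$, $C_1$ and $\theta$ come from Propositions A2 and A3.

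(a) *Pilot.* Form $N$ groups of $\lfloor n/N\rfloor$ observations, and let $\mu(u)$ be the median of the group means of $(u'Z_i)^2$. Put $\delta=(C_0\kappa N/n)^{1/2}$. Choose symmetric matrices $\tilde A$ and $\tilde B>0$, with the block patterns of $A$ and $B$, such that

$$|\mu(u)-u'(\tilde A+\tilde B)u|\le2\delta\,u'\tilde Bu\quad\text{for all }u.$$

Let $\rho^\circ$ be the $k$th largest eigenvalue of $\tilde Aw=\lambda\tilde Bw$. Let $w^\circ$ be a corresponding eigenvector with $w^{\circ\prime}\tilde Bw^\circ=1$, and put $p=\tilde Bw^\circ$. Except in the proof of Theorem 6, $N$ is a sufficiently small fixed multiple of $n$.

(b) *Resolvent.* Let $\Gamma$ be the circle of radius $\gamma/4$ about $\rho^\circ$. For $z\in\Gamma$ put $\tilde R=(z\tilde B-\tilde A)^{-1}$. From a new subsample form $E_i=I-\tilde R(zB_i-A_i)$ and

$$\hat R(z)=\Big\{I+\sum_{l=1}^{L}\frac{(n-l)!}{n!}\sum_{i_1,\dots,i_l\text{ distinct}}E_{i_1}\cdots E_{i_l}\Big\}\tilde R,\qquad L=\lceil2\log_2n\rceil.$$

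(c) *Eigenvalue.* Put

$$\hat x_j=\frac1{2\pi\mathrm i}\oint_\Gamma z^j\hat R(z)p\,dz\quad(j=0,1),\qquad\hat a=\max(p'\hat x_0,\tfrac14),\qquad\hat\rho=p'\hat x_1/\hat a.$$

To obtain $\hat\rho_m$, apply (a) to one half of the data and (b)–(c) to the other. Then exchange the halves, and average the two results with weights proportional to the sample sizes used in (b).

(d) *Preconditioner.* Let $Q(u)$ be the $\lceil\theta n\rceil$th largest of the values $|u'X_i(m)|$. Choose $S_X>0$ such that

$$u'S_Xu\le Q(u)^2\le C_1u'S_Xu\quad\text{for all }u.$$

Choose $S_Y$ likewise, and put $S=\mathrm{diag}(S_X,S_Y)$.

(e) *Correction.* Let $n$ now be the full sample size. Apply (d) on the grid of size $m$ to $\lceil(1-\varepsilon/2)n\rceil$ observations. From the others form five subsamples of size $\lfloor\varepsilon n/11\rfloor$. Let $\ell=\lfloor cn\rfloor\le m$, with $c$ small.

On the grid of size $\ell$, use the first subsample for (a) and the second to compute $\hat\rho$ and $\hat a$. Use the third and fourth to compute two further versions $\hat x,\hat x^*$ of $\hat x_0$. Regard these as vectors on the grid of size $m$ by inserting zeros.

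Split the fifth subsample into $2M+1$ batches of equal size. Let $\hat H_j$ be the mean of $\hat\rho B_i-A_i$ over batch $j$, on the grid of size $m$. With $\Lambda$ as in Proposition A6, write

$$f(x)=x-x(1-x^2/\Lambda^2)^M=\sum_jf_jx^j,$$

and define

$$\hat G=\sum_jf_j\,\hat H_1S^{-1}\hat H_2\cdots S^{-1}\hat H_j,\qquad\tilde\rho_m=\hat\rho+\hat x^{*\prime}\hat G\hat x/\hat a.$$

**Remark 5.1.** Step (e) estimates the increment $\rho_{km}-\rho_{k\ell}$, which is at most $b(\ell)$. Only a small relative error is needed for this. That is why a polynomial of fixed degree, and a matrix $S$ that is accurate only up to constant factors, suffice for Theorem 3.

**Remark 5.2.** These estimators use $\kappa$ and $\gamma$, and we make no claim that they are computationally efficient. The results require independent replicates and (C1). They do not cover a single time series or the nonlinear transformations in Section 4.3 of [8].

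## Appendix

Constants $c,C>0$ may change from line to line. In Propositions A1–A6 they depend only on $k,\kappa,\gamma$ and, where these occur, on $\varepsilon$ and the bounds for $S$. In the upper bounds $n$ is taken large. The symmetrization, contraction, Vapnik–Chervonenkis and bounded differences inequalities that we use can be found in [3].

Apply the Gram–Schmidt procedure separately to $\{X(s_i)\}$ and $\{Y(t_i)\}$, and transform $\tilde A,\tilde B,S$ by the corresponding congruence. This leaves the estimates unchanged and is compatible with inserting zeros. We may therefore analyze them in coordinates in which

$$B=I,\qquad\|A\|\le1,\qquad\mathbb E|u'Z|^4\le K|u|^4,\quad K=4\kappa. \tag{4}$$

The last inequality follows from (C1) and Minkowski's inequality, and it holds for complex $u$ as well.

**Proposition A1.** *Let $k\le\ell\le m$ and $b(\ell)\le\gamma/2$. Let $w$ and $v$ be unit eigenvectors for $\rho_{k\ell}$ and $\rho_{km}$, with zeros inserted in $w$ and with $v'w\ge0$. Then $|v-w|^2\le Cb(\ell)$.*

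**Proof.** For $j\in\{k-1,k\}$, let $P_j$ and $Q_j$ project onto the first $j$ eigenvectors on the grids of sizes $m$ and $\ell$. The gap after the $j$th eigenvalue of $A$ is at least $\gamma/2$ when $j\ge1$. Expanding in an eigenbasis of $A$ gives

$$kb(\ell)\ge\operatorname{tr}A(P_j-Q_j)\ge\frac\gamma2\operatorname{tr}(I-P_j)Q_j=\frac\gamma4\|P_j-Q_j\|_F^2.$$

Now $vv'-ww'=(P_k-Q_k)-(P_{k-1}-Q_{k-1})$, and $|v-w|^2\le\|vv'-ww'\|_F^2$. ∎

The next result is a median-of-means argument of the kind used in [7, 14].

**Proposition A2.** *Assume (C1). For a suitable absolute constant $C_0$, if $N\ge C_0m$ and $\delta\le1/4$, then with probability at least $1-e^{-N/8}$ step (a) is feasible and*

$$\|\tilde A-A\|\le6\delta,\qquad\|\tilde B-I\|\le6\delta.$$

**Proof.** Call a group bad for $u$ if its mean of $(u'Z_i)^2$ differs from $u'(A+I)u$ by more than $\delta|u|^2$. By Chebyshev's inequality this has probability at most $8/C_0$.

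Badness is determined by the signs of two quadratic polynomials in $u\in\mathbb R^{2m}$. By Warren's bound [18], $r\ge2m$ such polynomials have at most $(Cr/m)^{2m}$ sign patterns. The events in question therefore form a class of VC dimension $O(m)$. For large $C_0$, the supremum over $u$ of the fraction of bad groups has mean at most $1/4$. By bounded differences it is below $1/2$ with the stated probability.

On that event $|\mu(u)-u'(A+I)u|\le\delta|u|^2$ for all $u$, so every pair close to $(A,I)$ is feasible. For any feasible pair, taking $u$ with one zero block gives $\tilde B\le\frac52I$. Hence $\|\tilde A+\tilde B-A-I\|\le6\delta$. Passing to the diagonal or off-diagonal block part does not increase the norm. ∎

**Proposition A3.** *Assume (C1), and let $0<\varepsilon<1$ and $m\le(1-\varepsilon)3n/\kappa$. There is $\theta>0$, depending only on $\kappa$ and $\varepsilon$, such that with probability at least $1-Ce^{-cn}$ we have $c\le Q(u)\le C$ for all unit vectors $u$. For a suitable $C_1$, step (d) is then feasible and gives $cI\le S\le CI$, with a probability of the same form.*

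**Proof.** Write $X_i$ for $X_i(m)$. Let $\varphi:\mathbb R\to[0,1]$ be Lipschitz with $\varphi(0)=0$, and let $\mathcal U\subset\mathbb R^m$. Symmetrization, contraction and bounded differences give, with probability at least $1-e^{-2nt^2}$,

$$\sup_{u\in\mathcal U}\Big|\frac1n\sum_i\varphi(u'X_i)-\mathbb E\varphi(u'X_1)\Big|\le4\operatorname{Lip}(\varphi)\,\mathbb E\sup_{u\in\mathcal U}|u'V|+t. \tag{5}$$

Here $V$ is the average of the $X_i$ with independent random signs, so its covariance is $I/n$.

Take $\mathcal U$ to be the unit sphere, $\varphi(x)=\min(|x|/C,1)$ and $t=\theta/2$. Since $m\le n$, the fraction of indices with $|u'X_i|\ge C$ is at most $5/C+\theta/2$. This proves the upper bound on $Q$ for $C>10/\theta$.

For the lower bound it suffices to find, for each $\varepsilon$, a number $a>0$ such that

$$\mathbb P\Big(\min_{|u|=1}\max_{i\le n}|u'X_i|\le a\Big)\le Ce^{-cn}. \tag{6}$$

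Indeed, for $\theta\le\varepsilon/2$ we may apply (6), with $\varepsilon/2$ in place of $\varepsilon$, to each subsample that omits $\lceil\theta n\rceil-1$ observations. There are at most $(e/\theta)^{\theta n}$ such subsamples, so a union bound succeeds for small $\theta$.

We prove (6) in two stages. Let $n_1=\lceil(1-\varepsilon/2)n\rceil$, so that $m\le(1-\varepsilon/2)3n_1/\kappa$. For a small $\tau>0$, put $r=\lceil\tau n\rceil$ and $\lambda=\varepsilon r/16$. Let $\nu$ be the number of eigenvalues of $G=\sum_{i\le n_1}X_iX_i'$ that do not exceed $\lambda$. With $G_1=G-X_1X_1'$ and $W=X_1'(G_1+\lambda I)^{-1}X_1$, the Sherman–Morrison formula gives

$$m\ge\mathbb E\operatorname{tr}G(G+\lambda I)^{-1}=n_1\,\mathbb E\frac{W}{1+W}.$$

If $\Pi$ is a fixed orthogonal projection of rank $r$ and $g$ is an independent standard normal vector, then

$$3\,\mathbb E|\Pi X_1|^4=\mathbb E(g'\Pi X_1)^4\le\kappa\,\mathbb E|\Pi g|^4=\kappa r(r+2). \tag{7}$$

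Consider the event that $G_1$ has at least $r$ eigenvalues not exceeding $\lambda$. It contains $\{\nu\ge r\}$. On this event $W\ge W_0=|\Pi X_1|^2/(2\lambda)$, for a rank $r$ projection $\Pi$ determined by $G_1$. Conditionally on $G_1$, the Cauchy–Schwarz inequality and (7) give

$$\mathbb E\frac{W_0}{1+W_0}\ge\frac{(\mathbb EW_0)^2}{\mathbb EW_0+\mathbb EW_0^2}\ge\Big\{\frac{2\lambda}r+\frac\kappa3\Big(1+\frac2r\Big)\Big\}^{-1}\ge\frac{3}{\kappa(1+\varepsilon/4)}.$$

Consequently

$$\mathbb P(\nu\ge r)\le(1-\varepsilon/2)(1+\varepsilon/4)\le1-\varepsilon/4.$$

Replacing one observation changes $\nu$ by at most one. Bounded differences therefore give first $\mathbb E\nu\le r+C\sqrt n$, and then $\mathbb P(\nu>2r)\le e^{-\tau^2n}$.

The second stage is the small-ball argument of [11]. Condition on the first $n_1$ observations and suppose that $\nu\le2r$. Let $\mathcal U$ be the set of unit vectors within $\sqrt\tau$ of the span of the $\nu$ lowest eigenvectors of $G$. Put $a^2=\varepsilon\tau^2/16$. A unit vector with $\max_i|u'X_i|\le a$ has $u'Gu\le\tau\lambda$, and so belongs to $\mathcal U$.

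Apply (5) to the remaining observations, of which there are at least $\varepsilon n/4$. Then $\mathbb E\sup_{\mathcal U}|u'V|\le C\sqrt\tau$, with $C$ independent of $\tau$. Let $\varphi$ be zero on $[-\frac14,\frac14]$, one outside $[-\frac12,\frac12]$, and linear in between. The Paley–Zygmund inequality gives $\mathbb E\varphi(u'X_1)\ge1/(2\kappa)$. If $\tau$ is small, then with probability at least $1-e^{-cn}$ every $u\in\mathcal U$ has $|u'X_i|>1/4\ge a$ for some $i$. This proves (6).

Finally, if $c\le Q\le C$ on the sphere and $C_1=4C^2/c^2$, then every matrix close to $\frac12c^2I$ is feasible in (d). Every feasible matrix lies between $(c^2/C_1)I$ and $C^2I$. ∎

The next bound allows $U$-statistics of order $\log n$ in dimension proportional to $n$. Bounding all the terms in its proof by the largest one would cost a factor $j!$, and hence a logarithm in the dimension.

**Proposition A4.** *Let $Z_1,\dots,Z_n$ be i.i.d. in $\mathbb R^d$, with $d\ge\sqrt n$, and satisfy the moment bound in (4). Put $\Xi_i=Z_iZ_i'-\mathbb EZZ'$. Let $u,v$ be complex unit vectors, and let $D_1,\dots,D_{j-1}$ be complex matrices of norm at most one. Let $U_j$ be the average of*

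$$u'\Xi_{i_1}D_1\Xi_{i_2}\cdots D_{j-1}\Xi_{i_j}v$$

*over distinct $i_1,\dots,i_j$. Then, for $1\le j\le\lceil2\log_2n\rceil$,*

$$\mathbb E|U_j|^2\le C^jd^{\,j-1}n^{-j}.$$

**Proof.** The case $j=1$ is immediate, so let $j\ge2$. Put

$$h(z_1,\dots,z_j)=(u'z_1)(z_1'D_1z_2)\cdots(z_{j-1}'D_{j-1}z_j)(z_j'v).$$

The kernel of $U_j$ is the completely degenerate Hoeffding projection of $h$. This projection is orthogonal and commutes with symmetrization. Hence

$$\mathbb E|U_j|^2\le\frac{(n-j)!}{n!}\sum_\pi|I_\pi|,\qquad I_\pi=\mathbb E\,h(Z_1,\dots,Z_j)\overline{h(Z_{\pi(1)},\dots,Z_{\pi(j)})}, \tag{8}$$

where $\pi$ runs over the permutations of $\{1,\dots,j\}$.

Regard the symmetric tensor $\mathcal M=\mathbb EZ^{\otimes4}$ as a linear map from some of its indices to the others, with Euclidean norms. We need three bounds.

1. From two indices to two, the norm is at most $Kd$. Indeed, the singular value decomposition and Minkowski's inequality give $\mathbb E|Z'FZ|^2\le K\|F\|_{\mathrm{tr}}^2\le Kd\|F\|_F^2$.

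2. From one index to three, or from three to one, the norm is at most $Kd^{3/4}$. For a real unit vector $x$, Hölder's inequality gives
$$\big|\mathbb E(x'Z)Z^{\otimes3}\big|^2=\mathbb E(x'Z_1)(x'Z_2)(Z_1'Z_2)^3\le K^{1/2}(K^2d^2)^{3/4}.$$
Here we used $\mathbb E(Z_1'Z_2)^4\le K\,\mathbb E|Z|^4\le K^2d^2$.

3. If one index is contracted with a unit vector $y$, the resulting map from one index to two, or from two to one, has norm at most $K\sqrt d$. This holds because $\mathbb E(y'Z)(x'Z)ZZ'$ has operator norm at most $K$ for every unit vector $x$.

Now $I_\pi$ is a contraction of $j$ copies of $\mathcal M$, placed at vertices $1,\dots,j$. The edges are those of two paths, $1,2,\dots,j$ and $\pi(1),\dots,\pi(j)$. Each edge carries a matrix of norm at most one. Orient every edge toward its larger vertex. Treat $u$ as an input at vertex $1$ and $v$ as an output at vertex $j$. Absorb $\bar u$ and $\bar v$ into the tensors at $\pi(1)$ and $\pi(j)$.

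Perform the contraction in the order $1,\dots,j$. At each vertex, the Euclidean norm of the current tensor is multiplied by at most the norm of the map from incoming to outgoing indices. The first path supplies one incoming and one outgoing index at every vertex. Bound 3 therefore applies at $\pi(1)$ and $\pi(j)$. At any other vertex, bound 2 applies if the vertex is a local maximum or minimum of the sequence $\pi(1),\dots,\pi(j)$, and bound 1 applies otherwise. If $\pi$ has $t$ such interior turning points, then

$$|I_\pi|\le K^jd^{\,j-1-t/4}.$$

A permutation with $t$ turning points splits into $t+1$ monotone runs. It is determined by the direction of the first run and the assignment of values to runs. There are thus at most $2(t+1)^j$ such permutations. Since $j\le8\log d$,

$$\sum_\pi d^{-t(\pi)/4}\le2\sum_{t<j}\{(t+1)e^{-t/32}\}^j\le2j\,32^j.$$

Substitute these bounds in (8) and use $n!/(n-j)!\ge(n/2)^j$. ∎

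**Proposition A5.** *Condition on a pilot satisfying the conclusion of Proposition A2, with $\delta$ small in terms of $\gamma$. Let steps (b)–(c) use $n$ observations, where $\sqrt n\le m\le cn$ and $c$ is small. Write $\rho=\rho_{km}$, let $w$ be its unit eigenvector, and put $\alpha=w'p$. Then $|p|\le2$, $\alpha^2\ge1/2$, and*

$$|\mathbb E\hat x_0-\alpha w|\le Cn^{-2},\qquad\|\operatorname{Cov}\hat x_0\|\le C/n,\qquad\mathbb E(\hat a-\alpha^2)^2\le C/n. \tag{9}$$

*Moreover, if $\bar\psi$ is the subsample mean of $\psi_m$, then*

$$\mathbb E|\hat\rho-\rho-\bar\psi|\le C\sqrt m/n. \tag{10}$$

**Proof.** The eigenvalue $\rho$ is separated from the others by $\gamma/2$. For small $\delta$, the min–max principle and the Davis–Kahan inequality therefore give $|\rho^\circ-\rho|\le\gamma/8$, $|p|\le2$ and $\alpha^2\ge1/2$. Thus $\Gamma$ encloses only $\rho$, and it stays at least $\gamma/8$ from the spectrum.

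For $z\in\Gamma$ put $H=zI-A$, $R=H^{-1}$, $H_i=zB_i-A_i$ and $E=I-\tilde RH$. For small $\delta$ we have $\|\tilde R\|\le C$, $\|E\|\le1/2$ and $R=\sum_{l\ge0}E^l\tilde R$. It follows that

$$\|\mathbb E\hat R-R\|\le C2^{-L}\le Cn^{-2}.$$

With $J=\mathrm{diag}(I,-I)$, we have

$$E_i=E-\tilde R(H_i-H),\qquad H_i-H=\frac{z-1}2\,\Xi_i+\frac{z+1}2\,J\Xi_iJ.$$

Insert these expressions into $u'\hat Rv$, for unit vectors $u,v$, and collect the terms with exactly $j\ge1$ factors $\Xi_i$. They are indexed by $2^j$ choices involving $J$, and by the powers $l_0,\dots,l_j$ of $E$ before, between and after those factors. Each term is a statistic of the form in Proposition A4, multiplied by at most $C^j2^{-(l_0+\dots+l_j)}$. Their sum therefore has $L^2$ norm at most $C^jn^{-1/2}(m/n)^{(j-1)/2}$.

For small $c$, the sum of these bounds over $j\ge2$ is at most $C\sqrt m/n$. The terms with $j=1$ add up to $-u'R(\bar H-H)Rv$, apart from an error of $L^2$ norm $O(L2^{-L})$. Here $\bar H$ is the mean of the $H_i$. Uniformly on $\Gamma$, we obtain

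$$\big\|u'\{\hat R-R+R(\bar H-H)R\}v\big\|_{L^2}\le C\sqrt m/n. \tag{11}$$

The residue of $R$ at $\rho$ is $ww'$, and the linear term in (11) has $L^2$ norm $O(n^{-1/2})$. Integrating over $\Gamma$ gives (9).

Next multiply (11) by $z-\rho$, take $u=v=p$, and integrate. The term $(z-\rho)R$ is analytic inside $\Gamma$. The residue of $(z-\rho)p'R(\bar H-H)Rp$ at $\rho$ is $\alpha^2w'(\rho\bar B-\bar A)w=-\alpha^2\bar\psi$. Therefore

$$\|p'\hat x_1-\rho\,p'\hat x_0-\alpha^2\bar\psi\|_{L^2}\le C\sqrt m/n.$$

It remains to divide by $\hat a\ge1/4$. We have

$$\mathbb E|\hat a-p'\hat x_0|\le4\,\mathbb E(p'\hat x_0-\alpha^2)^2\le C/n,$$

and the Cauchy–Schwarz inequality gives $\mathbb E|\bar\psi(\alpha^2/\hat a-1)|\le C/n$. Truncation to $[-2,2]$ adds at most $\mathbb E|\bar\psi|1\{|\bar\psi|>1\}\le C/n$. This proves (10). ∎

**Proposition A6.** *In step (e), condition on a pilot as in Proposition A5 and on a matrix $S$ with $s_-I\le S\le s_+I$, where $s_\pm>0$ are constants. Take $\Lambda=2/s_-$. Then, for all $m\ge\ell$ and $1\le M\le\log n$,*

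$$\mathbb E|\tilde\rho_m-\rho_{km}|\le Ce^{-cM}b(\ell)+C^Mb(\ell)^{3/2}+\{CM(1+m/n)\}^{M+1}n^{-1/2}. \tag{12}$$

**Proof.** Let $w,v$ be as in Proposition A1, and write $b=b(\ell)$. Define

$$F_t=S^{-1/2}(tI-A)S^{-1/2},\qquad\Phi(t)=w'S^{1/2}f(F_t)S^{1/2}w.$$

Put $F=F_{\rho_{km}}$ and $e=S^{1/2}(w-v)$, so that $|e|^2\le Cb$. Since $w'Aw=\rho_{k\ell}$, $FS^{1/2}v=0$ and $f(0)=0$,

$$\rho_{km}-\rho_{k\ell}=e'Fe,\qquad\Phi(\rho_{km})=e'f(F)e.$$

By the min–max principle, the nonzero eigenvalues of $F$ have modulus between $\gamma/(2s_+)$ and $\Lambda$. The definition of $f$ then gives

$$|\Phi(\rho_{km})-(\rho_{km}-\rho_{k\ell})|\le Cb\exp(-cM). \tag{13}$$

We can write $f(x)=x^2g(x)$ with $g$ a polynomial. Thus $\Phi(t)=y_t'g(F_t)y_t$, where $y_t=S^{-1/2}(tI-A)w$ and $|y_{\rho_{km}}|=|Fe|\le C\sqrt b$. On $[-2,2]$, the function $t\mapsto g(F_t)$ has norm and Lipschitz constant at most $C^M$. Hence

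$$|\Phi(t)-\Phi(\rho_{km})|\le C^M|t-\rho_{km}|\big(\sqrt b+|t-\rho_{km}|\big).$$

By (10), $\mathbb E|\hat\rho-\rho_{k\ell}|\le Cn^{-1/2}$. Also $|\hat\rho|\le2$ and $0\le\rho_{km}-\rho_{k\ell}\le b$. It follows that

$$\mathbb E|\Phi(\hat\rho)-\Phi(\rho_{km})|\le C^M(b^{3/2}+n^{-1/2}). \tag{14}$$

Now condition on the second subsample as well. Then $\hat x$, $\hat x^*$ and the $\hat H_j$ are independent. By (9), the mean of $\hat x^{*\prime}\hat G\hat x$ is $\alpha^2\Phi(\hat\rho)+O(C^Mn^{-2})$.

To bound the variance, define a norm on random vectors by

$$[x]^2=|\mathbb Ex|^2+n\|\operatorname{Cov}x\|.$$

In $\mathbb R^{2m}$ we have $\mathbb E|x|^2\le(1+2m/n)[x]^2$. Each batch has at least $cn/M$ observations. If $x$ is independent of $\hat H_j$ and $u$ is a unit vector, conditioning on $x$ and using (4) gives

$$\operatorname{Var}(u'\hat H_jx)\le C\|\operatorname{Cov}x\|+CM\,\mathbb E|x|^2/n.$$

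Thus $[\hat H_jx]^2\le CM(1+m/n)[x]^2$. By (9), $[\hat x]\le C$. Iterating at most $2M+1$ times, and using $\sum_j|f_j|\le C^M$, we get

$$[\hat G\hat x]\le\{CM(1+m/n)\}^{M+1}.$$

The vector $\hat x^*$ has at most $2\ell$ nonzero coordinates, so (9) bounds both $[\hat x^*]$ and $\mathbb E|\hat x^*|^2$. Conditioning on $\hat x^*$ then gives

$$\operatorname{Var}(\hat x^{*\prime}\hat G\hat x)\le C[\hat G\hat x]^2/n.$$

Finally, $\hat a\ge1/4$, $|\Phi(\hat\rho)|\le C^M$ and $\mathbb E|\alpha^2/\hat a-1|\le Cn^{-1/2}$. Combining these bounds with (13) and (14) proves (12). ∎

**Proof of Theorem 2.** Each pilot fails with probability at most $e^{-cn}$, and the estimates are bounded. Applying (10) to each half and averaging gives (2).

If $\sqrt n\,b(n)\to0$, a diagonal argument gives $m_n=o(n)$ with $m_n\ge\sqrt n$ and $\sqrt n\,b(m_n)\to0$. By Proposition A1, the pairs $(\xi_m,\zeta_m)$ converge in $L^2$, up to sign. Passing to the limit in the eigenvalue equation identifies the limit as the $k$th canonical pair. By (C1) the convergence also holds in $L^4$, so $\psi_m\to\psi$ in $L^2$. These variables have mean zero. The normal limit now follows from (2) and the central limit theorem. ∎

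**Proof of Theorem 3.** Proposition A3 applies, with $\varepsilon/2$ in place of $\varepsilon$, to the observations used for $S$. Thus (12) holds outside an event of exponentially small probability. The choice of $\ell$ does not depend on $M$. Fix $M$ so that $Ce^{-cM}\le\eta/2$. For large $n$ we also have $C^Mb(\ell)^{1/2}\le\eta/2$. Since $m\le n$, the last term in (12) is at most $C_\eta n^{-1/2}$. ∎

**Proof of Theorem 4.** Let $\{G_j\}$ and $\{G_j^*\}$ be jointly Gaussian sequences, each with independent standard normal entries. Under the first hypothesis, the only nonzero cross covariances are

$$\mathbb EG_jG_j^*=0.9\quad(j<k),\qquad\mathbb EG_kG_k^*=1/2. \tag{15}$$

Under the second hypothesis we add $\mathbb EG_{m+1}G_k^*=h$, where $(1/4+h^2)^{1/2}=1/2+b(m)$.

Let $\omega$ be an independent variable that equals $(\kappa/3)^{1/2}$ with probability $3/\kappa$ and is zero otherwise. For $\vartheta\in\mathbb R^m$ define

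$$Y(t_j)=\omega G_j^*,\qquad X(s_j)=\omega G_j\quad(j\ne m+1),\qquad X(s_{m+1})=\omega\Big(G_{m+1}+\sum_{j\le m}\vartheta_jG_j\Big).$$

Every nonzero linear functional has kurtosis $\kappa$, and the spans of the grid values do not depend on $\vartheta$. Under the first hypothesis the law is in $\mathcal P_0$ and $\rho_k=1/2$. Under the second, $\rho_{kj}=1/2$ for $k\le j\le m$, and $\rho_{kj}=\rho_k=1/2+b(m)$ for $j>m$. This law is in $\mathcal P$ because $b$ is nonincreasing.

Give $\vartheta$ the prior $N(0,\tau^2I)$. All readings other than those at $s_{m+1}$ have the same joint law under the two hypotheses. Condition on all the variables $\omega,G,G^*$ in the sample, and suppose that at most $m$ of the $\omega$'s are nonzero. The matrix $\mathbf G$ formed by the corresponding rows $(G_1,\dots,G_m)$ has full row rank almost surely. Up to a constant factor, the nonzero readings at $s_{m+1}$ then have law $N(g,\tau^2\mathbf G\mathbf G')$, where $g$ lists the values of $G_{m+1}$.

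As $\tau\to\infty$, this law approaches $N(0,\tau^2\mathbf G\mathbf G')$ in total variation, and the latter does not involve $G_{m+1}$. By dominated convergence, the total variation distance between the two mixtures has upper limit at most $\mathbb P\{\mathrm{Bin}(n,3/\kappa)>m\}$. The sum of the two Bayes risks is at least $b(m)$ times one minus this distance. Letting $\tau\to\infty$ completes the proof. For $\kappa=3$, all the laws used are Gaussian. ∎

**Proof of Theorem 1.** Theorem 2 with $m=\lfloor cn\rfloor$ gives $\mathcal R_n\le b(m)+Cn^{-1/2}$, and $b(m)=O(b(n))$. Theorem 4 with $m=\lceil(1+\varepsilon)3n/\kappa\rceil$, together with the law of large numbers, gives

$$\liminf_{n\to\infty}\frac{\mathcal R_n}{b(3n/\kappa)}\ge\tfrac12(1+\varepsilon)^{-\beta}.$$

Replacing $1/2$ by $1/2+n^{-1/2}$ in the Gaussian model (15) changes the law of the sample by a bounded Kullback–Leibler divergence. Hence $\mathcal R_n\ge cn^{-1/2}$. This proves the statement about the order.

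Suppose now that $\sqrt n\,b(n)\to\infty$, and take $m$ as in Theorem 3. By (C3), $|\rho_{km}+b(m)/2-\rho_k|\le b(m)/2$. The estimator $\tilde\rho_m+b(m)/2$ therefore gives

$$\limsup_{n\to\infty}\frac{\mathcal R_n}{b(3n/\kappa)}\le\tfrac12(1-\varepsilon)^{-\beta}+\eta\,(c\kappa/3)^{-\beta}.$$

Here $c$ does not depend on $\eta$. Let $\eta\to0$, and then let $\varepsilon\to0$ in both displays. ∎

**Proof of Theorem 5.** For the upper bound, use step (e) with $\varepsilon=1/2$ and $S=\mathrm{diag}(K_X^\circ(m),K_Y^\circ(m))$. By (3), $D^{-1}I\le S\le I$ in the coordinates (4). Choose $c_1>0$ with $c_1^2<1/2-\beta$, and put

$$s=c_1\sqrt{\log n},\qquad m=\lfloor ne^s\rfloor,\qquad M=\lceil s\rceil.$$

The three terms in (12) are at most $Cb(n)e^{-cs}$, $n^{-3\beta/2+o(1)}$ and $n^{-1/2+c_1^2+o(1)}$. Potter's bounds for regularly varying functions give $b(m)\le Cb(n)e^{-\beta s/2}$. This proves the upper bound.

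For the lower bound we use the following theorem of Abbe and Boix-Adserà [1]; see also Polyanskiy and Wu [15]. Place independent uniform signs $\sigma_a$ on the vertices of a finite graph. For each edge $ab$, observe $\sigma_a\sigma_b$ through a symmetric channel, independently over edges, with output $O_{ab}$. Then, for any vertices $a_0,a_1$,

$$\mathbb E\big\{\mathbb E(\sigma_{a_0}\sigma_{a_1}\mid\text{all outputs})\big\}^2\le\mathbb P(a_0\text{ and }a_1\text{ are joined by an open path}), \tag{16}$$

where edge $ab$ is open independently with probability $\mathbb E\{\mathbb E(\sigma_a\sigma_b\mid O_{ab})\}^2$.

After known triangular transformations we may assume that $K_X^\circ(m)=K_Y^\circ(m)=I$. Now put

$$s=\sqrt{\log n},\qquad q=\lceil2s\rceil,\qquad d=\lceil2ne^s\rceil.$$

Fix $0<\theta\le1/2$ with $1+2\theta^2\le D$ and $3(1+2\theta^2)^2\le\kappa$, and let $0<h\le\theta$. The parameters are signs $\sigma_0,\sigma_1$ and vectors $u_1,\dots,u_q\in\{\pm d^{-1/2}\}^d$, with the uniform prior.

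An observation is generated as follows. Start with the Gaussian sequences (15), and divide the $X$ coordinates $k+1,\dots,k+qd$ into $q$ blocks of size $d$. Independently draw a uniform parity, and uniform signs $\chi_l$ for those $l\in\{0,\dots,q\}$ that have this parity. Put $\chi_l=0$ for the other $l$. Then add

- $\theta(\chi_{j-1}+\chi_j)u_j$ to block $j$, for $1\le j\le q$;
- $h\sigma_0\chi_0$ to $Y(t_k)$;
- $h\sigma_1\chi_q$ to $X(s_k)$.

Consider a linear combination of $X$ coordinates, or of $Y$ coordinates, with a unit coefficient vector. Given the parity, it is a sum of independent normal and sign variables, with variance in $[1,1+2\theta^2]$. Its conditional fourth moment is at most three times its squared conditional variance. Hence (3) and (C1) hold.

The components of the blocks orthogonal to the $u_j$ are independent noise. The components along $u_1,\dots,u_q$ have a tridiagonal covariance matrix $\Omega\ge I$, with diagonal entries $1+\theta^2$ and neighboring entries $\theta^2/2$. Regress $Y(t_k)$ first on these components and then on $X(s_k)$. With $\mu=h\theta/2$, this gives

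$$(1+h^2/2)\rho_k^2=\mu^2(\Omega^{-1})_{11}+\frac{\{1/2-\sigma_0\sigma_1\mu^2(\Omega^{-1})_{1q}\}^2}{1+h^2/2-\mu^2(\Omega^{-1})_{qq}}.$$

Thus $\rho_k$ and $\rho_{kk}$ both equal $1/2+O(h^2)$, and $\rho_{km}=\rho_k$ for $m\ge k+qd$. Taking $h^2=c\,b(k+qd)$ with $c$ small ensures (C2) and (C3) for large $n$.

By Cramer's rule,

$$|(\Omega^{-1})_{1q}|=(\theta^2/2)^{q-1}/\det\Omega\ge(\theta^2/4)^q.$$

By Potter's bounds, the two values of $\rho_k$ corresponding to $\sigma_0\sigma_1=\pm1$ therefore differ by at least $b(n)e^{-Cs}$.

It remains to show that $\sigma_0\sigma_1$ cannot be recovered. Condition on the $n$ parities. Take as vertices $\sigma_0$, $\sigma_1$, the signs of the coordinates of the $u_j$, and all the nonzero $\chi_l$ in the sample. Exactly one of $\chi_{j-1},\chi_j$ is nonzero in each observation. Each block reading is thus a product of two signs, multiplied by $\theta/\sqrt d$, plus independent standard normal noise. Since $\tanh^2x\le x^2$, the corresponding edge is open with probability at most $(\theta^2/d)(1+\theta^2/d)\le1/d$.

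We also reveal the nonzero products $\sigma_0\chi_0$ and $\sigma_1\chi_q$ exactly. The data are then a function of the edge outputs and of independent noise.

A self-avoiding path from $\sigma_0$ to $\sigma_1$ alternates between $\chi$ vertices and coordinate vertices. It must meet every block, so it has $t\ge q$ coordinate vertices. Each $\chi$ vertex has at most $2d$ coordinate neighbors, and each coordinate vertex has $n$ neighbors. The right side of (16) is therefore at most

$$\sum_{t\ge q}n(2dn)^td^{-2t}\le2ne^{-qs}\le2/n.$$

The total variation distance between the mixtures with $\sigma_0\sigma_1=1$ and $\sigma_0\sigma_1=-1$ equals $\mathbb E|\mathbb E(\sigma_0\sigma_1\mid\text{data})|$, which is at most $(2/n)^{1/2}$. The lower bound follows as in the proof of Theorem 4. ∎

**Proof of Theorem 6.** Let $m=\lceil n^{1/(2\beta+1)}\rceil$, and use the pilot $\rho^\circ$ with $N=\lceil C_0m\rceil$. By Proposition A2 and the min–max principle, its risk is at most $b(m)+C(m/n)^{1/2}+Ce^{-cm}$. This has the required order.

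For the lower bound, let the null law be (15) with $0$ in place of $1/2$. Under the alternative, give the coordinates $k,\dots,k+m-1$ the cross covariance matrix $huu'$. Here $u$ is uniform on $\{\pm m^{-1/2}\}^m$ and $h=c(m/n)^{1/2}$. For small $c$ we have $h\le b(k+m)$, so (C3) holds, and $\rho_k=h$.

Let $u^*$ be an independent copy of $u$. A Gaussian integral shows that the second moment of the likelihood ratio of the mixture is

$$\mathbb E\{1-h^2(u'u^*)^2\}^{-n}\le\mathbb E\exp\{2c^2m(u'u^*)^2\}\le(1-4c^2)^{-1/2}.$$

For small $c$ the total variation distance is thus at most $1/2$, and the minimax risk is at least $h/4$. ∎
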